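# Every Discrete Diffusion Has an Almost Optimal Time-Independent Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Ou et al. (2025) proved that the concrete score of absorbing diffusion is a known function of time multiplied by a time-independent quantity, so the network needs no time input. We extend time independence to every rate matrix and every data distribution, and we determine its cost. The best time-independent score is the concrete score of the time-averaged marginal. Its excess loss is exactly a difference of two KL divergences. For length $d$, total noise $T$ and jump rates at most one, this excess is at most $\log(1+dT)$ nats for the whole sequence. The bound is sharp, including its leading constant, even if arbitrary time-dependent scaling factors are allowed. We also characterize the rate matrices for which such factors make the excess vanish. If the network is told which of $K$ intervals contains the time, the worst-case excess at fixed $T$ is $\Theta(\log(1+d/K^2))$ for every process that substitutes one clean token for another. Finally, one additional network output gives an exact sampler that uses no time at all.

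## 1 Introduction

Discrete diffusion models generate sequences by reversing a Markov chain that corrupts tokens (Austin et al., 2021; Campbell et al., 2022). The reversal is determined by the **concrete score** $p_t(y)/p_t(x)$, which can be learned with the denoising score entropy loss (Lou et al., 2024). Since the score varies with $t$, the network normally receives $t$ as an input.

Absorbing diffusion is an exception. Theorem 1 of Ou et al. (2025) writes its score as a scalar function of $t$ times a conditional probability of the clean data. Their model, RADD, therefore drops the time input and reuses its output until the sequence changes. Their proof depends on the fact that a visible token is never corrupted.

For other noise processes, the guarantees we know of take one of three routes. They give the network other information about the noise (Amin et al., 2025), they rely on the noise level being recoverable from the sample (Li and Shen, 2025; Kadkhodaie et al., 2026; Chávez, 2026), or they change the horizon and the objective (Christensen et al., 2025). This leaves open how much of the standard likelihood bound is lost by dropping time when both the process and the data are arbitrary.

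We show that the loss is at most logarithmic in the sequence length, whereas the objective itself is typically linear in it. The proof does not estimate the time from the sample. It shows that the instantaneous error of a suitable fixed score is a time derivative plus a term of integral zero, so only boundary terms remain.

Our contributions are the following.

- **Time independence for every rate matrix.** We identify the optimal time-independent score, compute its excess loss exactly, and bound it with no assumption on the data (Theorem 1).
- **Optimality.** We give a necessary and sufficient condition for an exact factorization, which contains the theorem of Ou et al. (Theorem 2). For irreducible noise, no scaling factor improves the leading term of our bound (Theorem 3).
- **The value of partial time information.** We prove matching upper and lower bounds for networks that see one of $K$ time labels (Theorem 4).
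- **Exact sampling.** We combine the same score with a classical reversal argument to obtain a sampler whose error bound has no logarithmic term (Theorem 5).

## 2 Background

### 2.1 Continuous-time discrete diffusion

**Single token.** Let $\mathcal X$ be a finite alphabet and $\mathcal V\subseteq\mathcal X$ the set of clean tokens. As in Ou et al. (2025), a token evolves with rate matrix $\sigma(t)Q$, where $Q\ne0$. Measuring time by $\int_0^t\sigma$ leaves the loss unchanged. We therefore take $\sigma\equiv1$ and write $T\in(0,\infty)$ for the total noise. Put $P_t=e^{tQ}$ and $\omega=\max_a|Q(a,a)|$.

**Sequences.** The $d$ tokens evolve independently. Let $L$ be the resulting rate matrix on $\mathcal X^d$. Its exit rates satisfy
$$\lambda(x):=-L(x,x)\le\Lambda:=d\omega .$$
The data distribution $p_0$ on $\mathcal V^d$ is arbitrary, and $p_t=p_0e^{tL}$. For every $t>0$, the support of $p_t$ is the set $S$ of states reachable from the support of $p_0$.

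An *edge* is a pair $(x,y)$ with $x\in S$, $y\neq x$ and $L(y,x)>0$. The two sequences differ in one position $i$, and the *type* of the edge is $e(x,y)=(x^i,y^i)$. A score model $s_t(x,y)\ge0$ defines the reverse jump rate $L(y,x)s_t(x,y)$ from $x$ to $y$.

### 2.2 Excess loss and time-independent parameterizations

Let $D(\xi,\zeta)=\xi\log(\xi/\zeta)-\xi+\zeta$, with $D(0,\zeta)=\zeta$ and $D(\xi,0)=\infty$ for $\xi>0$. The expected denoising score entropy is
$$\mathcal L_{\rm DSE}(s)=\mathbb E_{x_0}\int_0^T\sum_{(x,y)}L(y,x)\,D\big(p_{t|0}(y|x_0),\,p_{t|0}(x|x_0)s_t(x,y)\big)\,dt .$$
Up to a prior term, it bounds the negative log-likelihood from above (Lou et al., 2024). After averaging over $x_0$, the integrand depends on $s$ only through $p_t(x)s-p_t(y)\log s$. The loss of $s$ minus the loss of the true score is therefore
$$\mathcal E(s)=\int_0^T\ell_t(s)\,dt,\qquad \ell_t(s)=\sum_{(x,y)}L(y,x)\,D\big(p_t(y),\,p_t(x)s_t(x,y)\big).\tag{2.1}$$
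We call $\mathcal E(s)$ the *excess loss*. It is measured in nats per sequence.

We study models of the form
$$s_t(x,y)=\alpha_t\big(e(x,y)\big)\;c_{k(t)}(x,y).\tag{2.2}$$
Here $[0,T]$ is split into at most $K$ intervals, and $k(t)$ labels the interval containing $t$. The functions $c_k\ge0$ are the network outputs, and $\alpha\ge0$ is any measurable scaling factor.

Let $\Delta_K(p_0)$ be the infimum of $\mathcal E(s)$ over all such models. Every ingredient, including $\alpha$, may depend on $p_0$. The theorem of Ou et al. gives $\Delta_1(p_0)=0$ for absorbing diffusion.

## 3 Time-independent discrete diffusion

Section 3.1 gives the main theorem, and Section 3.2 shows that it is optimal. Section 3.3 treats partial time information, and Section 3.4 treats sampling.

### 3.1 The optimal time-independent score

Define the time-averaged marginal $\bar p=\frac1T\int_0^Tp_t\,dt$.

**Theorem 1** (Time-independent score for every rate matrix; proof in Appendix B). *For all $Q$, $d$, $T$ and $p_0$, the loss $\mathcal L_{\rm DSE}$ is minimized over time-independent scores by*
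$$c^*(x,y)=\frac{\bar p(y)}{\bar p(x)}=\frac{\bar p(y^i\mid x^{-i})}{\bar p(x^i\mid x^{-i})},$$
*where $x^{-i}$ denotes the tokens shared by $x$ and $y$. Its excess loss is*
$$\boxed{\;\mathcal E(c^*)=\mathrm{KL}(p_0\|\bar p)-\mathrm{KL}(p_T\|\bar p)\;\le\;\log(1+\Lambda T).\;}$$

A score network without time input thus learns the single-token conditionals of one fixed distribution, whatever the forward process. The training objective needs no change, and the bound does not depend on the vocabulary size.

The proof has three ingredients. Up to a remainder, $\ell_t(c^*)$ is the rate at which $\mathrm{KL}(p_t\|\bar p)$ decreases. The remainder is linear in $p_t$, and it integrates to zero because $\bar p$ is the average of $p_t$. Finally, the chain stays at its starting point for a time of order at least $1/\Lambda$, which gives $\bar p\ge p_0/(1+\Lambda T)$.

### 3.2 When a scaling factor helps

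In absorbing diffusion, a scaling factor removes the excess entirely. We now determine when this happens. Call $Q$ *separable* if there are functions $f_z>0$ and numbers $W(v,z)\ge0$ with
$$P_t(v,z)=f_z(t)\,W(v,z)\qquad\text{for all }v\in\mathcal V,\ z\in\mathcal X,\ t>0 .$$

**Theorem 2** (Exact factorization; proof in Appendix C). *If $Q$ is separable, then for every $p_0$ and every edge at position $i$,*
$$\frac{p_t(y)}{p_t(x)}=\frac{f_{y^i}(t)}{f_{x^i}(t)}\cdot\frac{w(y)}{w(x)},\qquad w(x)=\mathbb E_{x_0}\prod_{j=1}^dW(x_0^j,x^j),$$
*so $\Delta_1(p_0)=0$. If $Q$ is not separable, then for all $d\ge3$ and $T>0$ some $p_0$ has $\Delta_1(p_0)>0$.*

For absorbing diffusion, take $f_v=e^{-t}$, $f_{[\mathbf M]}=1-e^{-t}$ and $W(v,v)=W(v,[\mathbf M])=1$, with all other entries zero. This recovers the theorem of Ou et al., and the first half of Theorem 2 follows their computation.

Masking with unequal positive rates is not separable. Neither is any process with $Q(u,v)>0$ for distinct clean tokens, because $P_t(u,v)/P_t(v,v)$ is then positive and tends to zero as $t\to0$.

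For uniform and other irreducible noise, scaling does not even improve the leading term of Theorem 1.

**Theorem 3** (Sharp constant; proof in Appendix D). *Let $\mathcal V=\mathcal X$ and let $Q$ be irreducible. There are constants $C,d_0$, depending only on $Q$, such that for $d\ge d_0$ and $C\log d\le T\le d$,*
$$\log(dT)-2\log\log(dT)-C\;\le\;\sup_{p_0}\Delta_1(p_0)\;\le\;\log(dT)+C .$$

The condition $T\ge C\log d$ ensures that the forward process has mixed.

### 3.3 Networks with $K$ time labels

**Theorem 4** (Value of time information; proof in Appendix E).

*(a) For all $Q$, $d$, $T$, $p_0$ and $K\ge1$,*
$$\Delta_K(p_0)\le7\log\Big(1+\frac{576\,\Lambda T}{K^2}\Big).$$
*This holds already with $\alpha\equiv1$.*

*(b) Suppose that $Q(u,v)>0$ for two distinct clean tokens. There are $c>0$ and $d_0$, depending only on $Q$ and $T$, such that for all $d\ge d_0$ and $K\ge1$,*
$$\sup_{p_0}\Delta_K(p_0)\ge c\log\Big(1+\frac d{K^2}\Big).$$

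Part (b) covers uniform noise, structured substitutions, and their sums with masking. For these processes the order of the worst-case excess is determined for every $K$.

By part (a), $K\ge64\sqrt{\Lambda T/\varepsilon}$ labels give excess at most $\varepsilon$ for the whole sequence. This needs neither early stopping nor a bound on the score. Note that $K$ counts time labels: the network is still evaluated after each jump.

### 3.4 Exact sampling without time

The logarithmic term is caused by running the reverse chain for a prescribed duration. It disappears if the chain decides when to stop. Give the network one more output $\kappa(x)\ge0$, trained with
$$\mathcal L_{\rm stop}(\kappa)=\mathbb E\Big[-\log\kappa(x_0)+\int_0^T\kappa(x_t)\,dt\Big].$$

The sampler draws $x$ from a reference law $p_{\rm ref}$ and repeats two steps.

1. Evaluate the network and set $Z(x)=\kappa(x)+\sum_{y\ne x}L(y,x)c(x,y)$.
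2. Output $x$ with probability $\kappa(x)/Z(x)$, or move to $y$ with probability $L(y,x)c(x,y)/Z(x)$.

Let $q$ be the law of the output. A run that never stops, or that meets $Z=0$, produces a failure symbol.

**Theorem 5** (Exact time-free sampler; proof in Appendix F). *The loss $\mathcal L_{\rm stop}$ is minimized by $\kappa^*=p_0/(T\bar p)$. With $(c^*,\kappa^*)$ and $p_{\rm ref}=p_T$, the output has law $p_0$, and the expected number of network evaluations is*
$$1+\int_0^T\mathbb E\,\lambda(x_t)\,dt\le1+\Lambda T.$$
*For arbitrary $c$, $\kappa$ and $p_{\rm ref}$,*
$$\mathrm{KL}(p_0\|q)\le\mathrm{KL}(p_T\|p_{\rm ref})+\big[\mathcal E(c)-\mathcal E(c^*)\big]+\big[\mathcal L_{\rm stop}(\kappa)-\mathcal L_{\rm stop}(\kappa^*)\big].$$

Both brackets measure suboptimality within the time-independent class, so both vanish for a perfectly trained network.

## 4 Examples

**Perplexity.** By Theorem 1, removing time multiplies the optimal per-token perplexity bound by at most $(1+\Lambda T)^{1/d}$. For $d=1024$, $\omega\le1$ and $T=20$, the excess is below $10$ nats and this factor is below $1.01$.

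**The parameterization matters.** In absorbing diffusion, time can also be removed from the denoiser. In general this is costly. Take uniform data on $\{0,1\}^d$ with flip rate $1/2$, so that the true score equals $1$.

Suppose a time-independent denoiser assigns probability $\mu=\mu_i(x)$ to $x_0^i=x^i$. Averaging $P_t(x_0^i,y^i)/P_t(x_0^i,x^i)$ under this prediction gives the score $\mu r_t+(1-\mu)/r_t$, where $r_t=\tanh(t/2)$. If some $\mu<1$, the excess is infinite, because $1/r_t$ is not integrable at zero. Otherwise the excess is $\frac d2\int_0^TD(1,r_t)\,dt$, which is linear in $d$.

**Absorbing diffusion.** Here $\bar p(x)$ is the data probability of the visible tokens times a function of the number of masks. The optimal sampler of Theorem 5 therefore picks a masked position uniformly and fills it from the clean conditional. It stops when no mask remains. This is any-order autoregressive sampling (Hoogeboom et al., 2022).

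## 5 Related work

**Time independence in discrete diffusion.** The closest result is Theorem 1 of Ou et al. (2025). Related formulations for masking appear in Shi et al. (2024), Sahoo et al. (2024) and Zheng et al. (2025). For general noise, the score can be expressed through a leave-one-out posterior (Casado Noguerales et al., 2026), but that posterior generally depends on time. Amin et al. (2025) replace time by per-token jump counts. Li and Shen (2025) study graph denoisers that infer the noise level from their input.

**Blind Gaussian diffusion.** Sun et al. (2025) examine the removal of noise conditioning. Kadkhodaie et al. (2026) prove sampling guarantees under low intrinsic dimension. Chávez (2026) proves an $o(d)$ risk gap when the energy of the data concentrates. In this setting it is known that a blind network learns a posterior average over noise levels, and Sahraee-Ardakan et al. (2026) relate it to the noise-averaged density. The form of $c^*$ is the discrete counterpart of these facts. To our knowledge, the exact excess, its bound for all data, and the lower bounds are new.

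**Time discretization.** For uniform noise, Zhang et al. (2025) use $\tilde O(\sqrt{d/\varepsilon})$ time points. Their bounds carry polynomial factors in the vocabulary size and in either the inverse early-stopping time or a bound on the data score. For the approximation error, Theorem 4 removes these factors, covers every rate matrix, and adds a lower bound. Chen and Ying (2025) simulate a time-conditioned reverse chain exactly by uniformization.

**Tools from elsewhere.** Lemma 1 is the standard entropy dissipation computation for Markov chains; see Hilder et al. (2020). Reversing a chain through its occupation measure goes back to Hunt (1960) and Nagasawa (1964). Christensen et al. (2025) use this idea for continuous generative diffusions. Flow conservation with learned stopping also underlies non-acyclic GFlowNets (Morozov et al., 2025; Korolev et al., 2026). Theorem 5 is an application of these ideas. Its point is that the ordinary fixed-horizon loss already learns the required rates and controls their error.

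## 6 Conclusion

For any rate matrix and any data, removing time from the score costs at most $\log(1+\Lambda T)$ nats per sequence. For $d\ge3$, scaling factors eliminate this cost for all data exactly when the process is separable. For irreducible processes, the logarithm and its constant are optimal. A stopping output removes the cost in every case.

**Limitations.** The results concern population losses and unrestricted networks, and we ran no experiments. They cover rates of the form $\sigma(t)Q$, and not rate matrices whose shape changes with time. For non-separable processes without clean-to-clean jumps, we show only that the worst-case excess is positive and at most $\log(1+\Lambda T)$.

## Appendix A. Notation and elementary facts

The function $D$ is nonnegative and homogeneous of degree one. If $\xi=\sum_j\xi_j$ and $\zeta=\sum_j\zeta_j$ are positive, then
$$\sum_jD(\xi_j,\zeta_j)=D(\xi,\zeta)+\xi\,\mathrm{KL}\big((\xi_j/\xi)_j\,\|\,(\zeta_j/\zeta)_j\big).\tag{A.1}$$
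In particular, $D$ is subadditive. We also use
$$D(\xi,\zeta)\ge(\sqrt\xi-\sqrt\zeta)^2,\qquad 2\max(\xi,\zeta)\,D(\xi,\zeta)\ge(\xi-\zeta)^2.\tag{A.2}$$
The first inequality follows from $\log r\le r-1$ at $r=\sqrt{\zeta/\xi}$. The second follows from Taylor's theorem, since $\partial_\xi^2D=1/\xi$.

Put $\phi(r)=r-1-\log r$, so that $D(\xi,r\xi)=\xi\phi(r)$. For $0\le\theta\le1$,
$$|\log r|\ge\theta\quad\Longrightarrow\quad\phi(r)\ge\theta^2/2-\theta^3/6\ge\theta^2/3.\tag{A.3}$$

For vectors $\mu,\nu$ that are positive on $S$ and zero elsewhere, define
$$H(\mu\|\nu)=\sum_{x\in S}\mu(x)\log\frac{\mu(x)}{\nu(x)},\qquad I(\mu\|\nu)=\sum_{(x,y)}L(y,x)\,D\Big(\mu(y),\,\mu(x)\frac{\nu(y)}{\nu(x)}\Big).$$
The function $H$ extends continuously to $\mu\ge0$. A model that uses the ratios of $\nu$ at time $t$ has $\ell_t=I(p_t\|\nu)$.

## Appendix B. Proof of Theorem 1

We first rewrite the instantaneous loss, then integrate it, and finally bound the boundary terms.

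**Lemma 1** (Entropy dissipation). *With $f=\mu/\nu$ on $S$,*
$$I(\mu\|\nu)=-\sum_{x\in S}(\mu L)(x)\log f(x)+\sum_{x\in S}(\nu L)(x)f(x).$$

*Proof.* Edges with $y\notin S$ contribute zero. For $x,y\in S$,
$$D\big(\mu(y),\nu(y)f(x)\big)=\mu(y)\big[\log f(y)-\log f(x)\big]+\nu(y)\big[f(x)-f(y)\big].$$
This vanishes at $x=y$, so we may multiply by $L(y,x)$ and sum over all of $S\times S$. The set $S$ is closed under forward jumps, so $\sum_{x\in S}L(y,x)=0$ for $y\in S$. The terms that depend only on $y$ therefore drop out. ∎

*Proof of Theorem 1.* Let $g=T\bar p=\int_0^Tp_t\,dt$. For $t>0$, Lemma 1 and the identity $\sum_x(p_tL)(x)=0$ give
$$\ell_t(c^*)=-\frac d{dt}H(p_t\|\bar p)+\sum_{x\in S}\frac{p_t(x)}{\bar p(x)}(\bar pL)(x).$$
The last term integrates over $[0,T]$ to $T\sum_x(\bar pL)(x)=0$. Since $H(p_t\|\bar p)$ is continuous at $t=0$,
$$\mathcal E(c^*)=\mathrm{KL}(p_0\|\bar p)-\mathrm{KL}(p_T\|\bar p).$$

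For any time-independent $c$, integrating (2.1) edge by edge gives
$$\mathcal E(c)-\mathcal E(c^*)=\sum_{(x,y)}L(y,x)\Big[g(y)\log\frac{c^*}{c}+g(x)(c-c^*)\Big]=\sum_{(x,y)}g(x)L(y,x)D(c^*,c).\tag{B.1}$$
This is nonnegative, so $c^*$ is optimal.

The chain makes no jump before time $t$ with probability at least $e^{-\Lambda t}$, from any starting state. Hence $p_t\ge e^{-\Lambda t}p_0$, and
$$\bar p\ge\frac{1-e^{-\Lambda T}}{\Lambda T}\,p_0\ge\frac{p_0}{1+\Lambda T}.$$
Thus $\mathrm{KL}(p_0\|\bar p)\le\log(1+\Lambda T)$, while $\mathrm{KL}(p_T\|\bar p)\ge0$. ∎

## Appendix C. Proof of Theorem 2

If $Q$ is separable, then $p_t(x)=w(x)\prod_jf_{x^j}(t)$. Taking ratios proves the first claim. For the converse, we find three edges of one type whose scores are not multiples of a common function.

**Step 1: choosing the tokens.** Each entry of $P_t$ is analytic in $t$, and on $(0,\infty)$ it is either identically zero or positive. If $Q$ is not separable, there are therefore $z\in\mathcal X$ and $u,v\in\mathcal V$ such that $P_t(u,z)$ and $P_t(v,z)$ are positive and have a nonconstant ratio. By analyticity, the ratio is nonconstant on every interval.

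The forward equation gives
$$\frac d{dt}\log P_t(u,z)=Q(z,z)+\sum_{b\ne z}Q(b,z)\frac{P_t(u,b)}{P_t(u,z)},$$
and likewise for $v$. So for some $b\neq z$ with $Q(b,z)>0$, the functions
$$\rho_1(t)=\frac{P_t(u,b)}{P_t(u,z)},\qquad\rho_2(t)=\frac{P_t(v,b)}{P_t(v,z)}$$
are not identical on $(0,T)$.

**Step 2: choosing the data.** Let
$$p_0=\delta_u\otimes\delta_v\otimes\tfrac12(\delta_u+\delta_v)\otimes\delta_u^{\otimes(d-3)},\qquad x=(z,\dots,z)\in S.$$
The edges from $x$ of type $(z,b)$ at positions $1,2,3$ have true scores $\rho_1$, $\rho_2$ and
$$\rho_3=\rho_2+\theta\,(\rho_1-\rho_2),\qquad\theta(t)=\frac{P_t(u,z)}{P_t(u,z)+P_t(v,z)} .$$
Suppose these three functions spanned a line. Then $\rho_1-\rho_2$ would span it, and $\rho_3-\rho_2$ would be a constant multiple of $\rho_1-\rho_2$. This would make $\theta$ constant on an interval, contradicting Step 1. Hence the functions $\sqrt{\rho_i}$ do not lie on a line through the origin either.

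**Step 3: a uniform gap.** The functions $\sqrt{\rho_i}$ belong to $L^2\big((0,T),\,Q(b,z)p_t(x)\,dt\big)$, because $p_t(x)\rho_i(t)\le1$. By (A.2), every model (2.2) with $K=1$ satisfies
$$\mathcal E(s)\ge\sum_{i=1}^3\big\|\sqrt{\rho_i}-\sqrt{c_i\,\alpha(z,b)}\,\big\|^2$$
for some constants $c_i$. If this sum is finite, the three approximants lie on one line through the origin in $L^2$. The sum is then at least the second largest eigenvalue of the Gram matrix of the $\sqrt{\rho_i}$. That eigenvalue is positive and does not depend on $s$. ∎

## Appendix D. Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, we use a short, nearly deterministic block to make $\mathcal E(c^*)$ large. A long stationary block then makes any variation of $\alpha_t$ expensive.

Constants depend only on $Q$, and $d$ is sufficiently large. Let $\pi$ be the stationary law, let $\Pi=\pi^{\otimes d}$, and fix a token $u$. Set
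$$\Gamma=\log(dT),\qquad\eta=1/\Gamma,\qquad m=\lfloor d/\Gamma^2\rfloor,$$
$$p_0=\big[(1-\eta)\delta_u^{\otimes m}+\eta\,\pi^{\otimes m}\big]\otimes\pi^{\otimes(d-m)} .$$
Then $p_t\ge\eta\Pi$ for all $t\ge0$.

**Step 1: the loss without scaling.** The matrix $P_t$ converges exponentially fast. If $C$ is large, then $|P_t(a,b)/\pi(b)-1|\le1/(2d)$ for all $t\ge T/2$. For these times, $\Pi/2\le p_t\le2\Pi$. It follows that $\bar p\ge\Pi/4$ and
$$p_T\le8\bar p.\tag{D.1}$$

There is $\gamma>0$ with $P_t(u,u)\le e^{-\gamma\min(t,1)}$ for all $t$. Indeed, $P_t(u,u)$ has negative derivative at zero, is less than one for $t>0$, and tends to $\pi(u)<1$. Let $F$ be the event that the first $m$ tokens all equal $u$. Since $T\le d$,
$$\bar p(F)\le\frac1T\int_0^TP_t(u,u)^m\,dt+\pi(u)^m\le\frac1{\gamma mT}+2e^{-\gamma m}=O\Big(\frac1{mT}\Big).$$
By data processing, $\mathrm{KL}(p_0\|\bar p)\ge(1-\eta)\log(1/\bar p(F))-\log2$. Theorem 1 and (D.1) now give
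$$\Gamma-2\log\Gamma-O(1)\le\mathcal E(c^*)\le\Gamma+O(1).\tag{D.2}$$

**Step 2: separating the scaling factor.** Let $s_t=\alpha_t(e)c$ have finite excess. On each edge, put
$$J_t=L(y,x)p_t(y),\qquad J_t^*=L(y,x)p_t(x)c^*(x,y).$$
For fixed $d$, these are bounded above and away from zero on $[0,T]$. Finite excess therefore forces $c>0$ and the integrability of $\alpha_t(e)$ and $\log\alpha_t(e)$. By rescaling $c$, we may assume that $\int_0^T\alpha_t(e)\,dt=T$ for each type $e$.

With $r_t=\alpha_t(e)c/c^*$, direct expansion gives
$$D(J_t,r_tJ_t^*)=D(J_t,J_t^*)+J_t^*\phi(r_t)-(J_t-J_t^*)\log r_t .$$
On every edge, $\int_0^T(J_t-J_t^*)\,dt=0$. Let $\beta_t(e)$ be the sum of $J_t-J_t^*$ over the edges of type $e$. Then
$$\mathcal E(s)=\mathcal E(c^*)+\sum_{(x,y)}\int_0^TJ_t^*\phi(r_t)\,dt-\sum_e\int_0^T\beta_t(e)\log\alpha_t(e)\,dt.\tag{D.3}$$

**Step 3: the stationary block.** On an edge of type $(a,b)$ at a position $i>m$,
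$$J_t^*=J_t\ge\eta\,\Pi(y)Q(b,a).$$
These lower bounds sum to $\eta(d-m)\pi(b)Q(b,a)$ over such edges. This is at least $M:=\gamma'\eta d$ for a constant $\gamma'>0$.

The normalization of $\alpha$ gives $\int_0^T\phi(r\alpha_t)\,dt=\int_0^T\phi(\alpha_t)\,dt+T\phi(r)$ for every constant $r>0$. Hence the middle term of (D.3) is at least
$$M\sum_e\int_0^T\phi(\alpha_t(e))\,dt.\tag{D.4}$$

**Step 4: the short block.** Only edges at positions $i\le m$ contribute to $\beta_t$. On these edges, $J_t$ sums to at most $m\omega$.

The remaining positions are stationary and independent of the first $m$, so their part of $L$ annihilates $\bar p$. The identity $\bar pL=(p_T-p_0)/T$ and (D.1) therefore give, for every $x$,
$$\sum_{y:\ i\le m}L(y,x)c^*(x,y)\le m\omega+\frac{p_T(x)}{T\bar p(x)}\le m\omega+\frac8T\le B:=2m\omega .$$
So $J_t^*$ also sums to at most $B$ on these edges, and $|\beta_t(e)|\le B$. Subadditivity and (A.2) give
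$$\sum_e\beta_t(e)^2\le2B\,\ell_t(c^*).\tag{D.5}$$

**Step 5: conclusion.** We have $B/M=O(1/\Gamma)$, so $B<M$. For $|\beta|<M$,
$$\sup_{r>0}\big[\beta\log r-M\phi(r)\big]=(M+\beta)\log(1+\beta/M)-\beta\le\beta^2/M .$$
Combining this with (D.3)–(D.5) yields $\mathcal E(s)\ge(1-2B/M)\,\mathcal E(c^*)$. By (D.2), this is at least $\Gamma-2\log\Gamma-O(1)$. ∎

## Appendix E. Proof of Theorem 4

### E.1 Two lemmas

**Lemma 2** (Nearby marginals). *For $t>0$ and $r\ge0$, $\mathrm{KL}(p_t\|p_{t+r})\le\Lambda r^2/(2t)$.*

*Proof.* The law $p_t$ is obtained by applying the stochastic matrix $\mathrm{Id}+L/\Lambda$ to $p_0$ a Poisson$(\Lambda t)$ number of times. By data processing, the divergence is at most that between the two Poisson laws. The latter equals $\Lambda[r-t\log(1+r/t)]\le\Lambda r^2/(2t)$. ∎

**Lemma 3** (Moving reference). *Let $0<t_1<t_2$. Suppose that $\nu_t$ has support $S$ and total mass at most one, is continuous and piecewise $C^1$, and satisfies $\dot\nu_t\ge\nu_tL$. Then*
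$$\int_{t_1}^{t_2}I(p_t\|\nu_t)\,dt\le H(p_{t_1}\|\nu_{t_1}).$$

*Proof.* With $f=p_t/\nu_t$, Lemma 1 gives
$$\frac d{dt}H(p_t\|\nu_t)=\sum(p_tL)\log f-\sum\dot\nu_tf\le-I(p_t\|\nu_t).$$
Integrate, and note that $H(p_{t_2}\|\nu_{t_2})\ge0$ by the mass condition. ∎

### E.2 Upper bound

We shift a time grid at random, which turns its expected loss into an average of the integrals in Lemma 3. Some shift is then at least as good as the average. Fix an integer $n\ge1$.

**Step 1: on any interval $[0,\tau]$, at most $10n$ labels give loss at most $2\Lambda\tau/n^2$.**

Put $\tau_j=2^{-j}\tau$ and $j_*=\lceil2\log_2n\rceil\le2(n-1)$. On $[0,\tau_{j_*}]$, use Theorem 1 with horizon $\tau_{j_*}$. This takes one label and costs at most $\Lambda\tau_{j_*}\le\Lambda\tau/n^2$.

For $1\le j\le j_*$, let $n_j=\lceil2^{-j/4}n\rceil$. Cover $(\tau_j,2\tau_j]$ by a uniformly shifted grid of mesh $h=\tau_j/n_j$. At time $t$, use the true score at the next grid point. That point may exceed $T$, which is harmless because $p_t$ is defined for all $t$.

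For each fixed $t$, the distance to the next grid point is uniform on $[0,h]$. By Lemmas 3 and 2, the expected loss on this block is
$$\frac1h\int_0^h\!\int_{\tau_j}^{2\tau_j}I(p_t\|p_{t+r})\,dt\,dr\le\frac1h\int_0^h\frac{\Lambda r^2}{2\tau_j}\,dr=\frac{\Lambda\tau_j}{6n_j^2}\le2^{-j/2}\,\frac{\Lambda\tau}{6n^2}.$$
These bounds sum to less than $\Lambda\tau/n^2$. The number of labels is at most
$$1+\sum_j(n_j+1)\le1+5.3n+2j_*\le10n.$$

**Step 2: if $U:=\Lambda T/n^2>1$, at most $12n$ labels give loss at most $\log U+4$.**

Apply Step 1 with $\tau=n^2/\Lambda<T$, at cost at most $2$. Cover $[\tau,T]$ by a uniformly shifted grid of mesh $h=T/n$, which takes at most $n+1$ further labels.

The cell containing $t$ is $[t-r,t-r+h]$, with $r$ uniform on $[0,h]$. Use the ratios of
$$\nu_t^r=\frac1h\int_{\max(t-r,0)}^{t-r+h}p_{t'}\,dt',$$
which depends only on the cell. For fixed $r$, the difference $\partial_t\nu_t^r-\nu_t^rL$ equals $p_0/h$ when $t<r$ and zero when $t>r$. So Lemma 3 bounds the expected loss on $[\tau,T]$ by $\mathbb E_rH(p_\tau\|\nu_\tau^r)$.

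Let $h'=\min(h-r,\,n/\Lambda)$. Then $\nu_\tau^r\ge\frac1h\int_\tau^{\tau+h'}p_{t'}\,dt'$. Convexity of KL and Lemma 2 give
$$H(p_\tau\|\nu_\tau^r)\le\log\frac h{h'}+\frac{\Lambda h'^2}{6\tau}\le\log U+\log\frac h{h-r}+\frac16 .$$
The middle term on the right has mean $1$. The total loss is therefore at most $\log U+4$.

**Step 3: choosing $n$.** If $U\le1$, Step 1 with $\tau=T$ gives loss at most $2U$. In both cases the loss is at most $7\log(1+U)$. For $K\ge12$, take $n=\lfloor K/12\rfloor\ge K/24$. For $K<12$, the claimed bound follows from Theorem 1. ∎

### E.3 Lower bound

We use two blocks in which edges of the same type have scores of orders $1/t$ and $1$. A common factor cannot follow both, and the state cannot distinguish nearby times. Below, $\gtrsim$ hides positive constants that depend only on $Q$ and $T$.

**Step 1: the data.** Let the tokens be independent. The first $\lfloor d/2\rfloor$ equal $u$, and the others are uniform on $\{u,v\}$. Let $\mu_t^j$ be the law of a token in block $j\in\{1,2\}$. Edges of type $(v,u)$ in block $j$ have true score $\rho_j(t)=\mu_t^j(u)/\mu_t^j(v)$.

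Since $Q(u,v)>0$, both $t\rho_1(t)$ and $\rho_2(t)$ extend to smooth positive functions near zero. So there are $\gamma\in(0,1]$ and $0<t_0\le\min(T,1)$ such that, on $(0,t_0]$,
$$\mu_t^1(v)\ge\gamma t,\quad\mu_t^2(v)\ge\gamma,\quad\rho_1\ge\frac\gamma t,\quad\rho_2\ge\gamma,\quad\frac d{dt}\log\frac{\rho_2}{\rho_1}\ge\frac1{2t}.\tag{E.1}$$

**Step 2: overlap of nearby marginals.** Put $A=96/\gamma$ and fix $\tau\in[A/d,\,t_0/2]$. Let $N_j(x)$ count the tokens equal to $v$ in block $j$, and define
$$G=\{x\in S:\ N_1(x)\ge\gamma d\tau/6,\ N_2(x)\ge\gamma d/6\}.$$
For $t\in[\tau,2\tau]$, each $N_j$ is binomial. Its mean is at least twice its threshold and at least $32$. Chebyshev's inequality bounds each failure probability by $1/8$, so $p_t(G)\ge3/4$.

Let $h=\min\{\sqrt{\tau/\Lambda},\ \tau/(2K)\}$. By Lemma 2 and Pinsker's inequality, $p_t$ and $p_{t+h}$ are within total variation distance $1/2$. Hence
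$$\sum_{x\in G}\min\{p_t(x),p_{t+h}(x)\}\ge1/4.\tag{E.2}$$

**Step 3: an unavoidable error.** Fix any model (2.2). Consider the edges from $x$ of type $(v,u)$ in block $j$. Their true scores sum to $R_j(x,t)=N_j(x)\rho_j(t)$. Their model scores sum to
$$\hat R_j(x,t)=\alpha_t(v,u)\,C_j(x,k(t))$$
for some function $C_j$. Subadditivity gives
$$\ell_t(s)\ge Q(u,v)\sum_{x\in G}p_t(x)\sum_{j=1}^2D\big(R_j(x,t),\hat R_j(x,t)\big).$$
By (E.1), $R_j\ge\gamma^2d/12$ on $G\times[\tau,2\tau]$.

Suppose that $t$ and $t+h$ lie in $[\tau,2\tau]$ and have the same label, and fix $x\in G$. If one of the four values $\hat R_j$ at these times is zero, its $D$-term is infinite. Otherwise, put $E_j(t)=\log(\hat R_j/R_j)(x,t)$. Both $\alpha$ and the $C_j$ cancel in
$$E_1(t+h)-E_2(t+h)-E_1(t)+E_2(t)=\Big[\log\frac{\rho_2}{\rho_1}\Big]_t^{t+h}\ge\frac h{4\tau}.$$
One of the four terms thus has absolute value at least $h/(16\tau)$. By (A.3), its $D$-term is $\gtrsim dh^2/\tau^2$. Summing over $x$ with (E.2) gives
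$$\ell_t(s)+\ell_{t+h}(s)\gtrsim dh^2/\tau^2 .$$

**Step 4: summing over scales.** The label changes at most $K-1$ times. The set of $t\in[\tau,2\tau-h]$ with $k(t)=k(t+h)$ therefore has measure at least $\tau-Kh\ge\tau/2$. It follows that
$$\int_\tau^{2\tau}\ell_t(s)\,dt\gtrsim\frac{dh^2}\tau\gtrsim\min\Big\{1,\frac{d\tau}{K^2}\Big\}.$$

Let $d\ge2A/t_0$, and sum over the scales $\tau=2^{-j}t_0\ge A/d$ with $j\ge1$. The scale $j=1$ contributes $\gtrsim\min(1,d/K^2)$. Each scale with $\tau\ge AK^2/d$ contributes $\gtrsim1$, and there are at least $\log_2\big(t_0d/(AK^2)\big)-1$ such scales. The first estimate handles bounded $d/K^2$, and the second handles large $d/K^2$. Together they give $\mathcal E(s)\gtrsim\log(1+d/K^2)$. ∎

## Appendix F. Proof of Theorem 5

We compute the expected number of visits to each state and then compare trajectories. Recall that $g=T\bar p$, so $gL=p_T-p_0$ and $\kappa^*=p_0/g$. Direct expansion gives
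$$\mathcal L_{\rm stop}(\kappa)-\mathcal L_{\rm stop}(\kappa^*)=\sum_{x\in S}g(x)D\big(\kappa^*(x),\kappa(x)\big)\ge0.\tag{F.1}$$

**Step 1: the optimal sampler.** For $(c^*,\kappa^*)$ and $x\in S$, define
$$n(x):=g(x)Z^*(x)=p_0(x)+\sum_{y\ne x}g(y)L(y,x)=p_T(x)+\lambda(x)g(x)>0 .$$
The sampler stays in $S$. It moves according to the substochastic matrix $R(x,y)=g(y)L(y,x)/n(x)$ for $y\ne x$, and it stops at $x$ with probability $p_0(x)/n(x)$.

Since $S$ is closed under forward jumps, $(nR)(y)=\lambda(y)g(y)$. Thus $n=p_T+nR$, and for every $k$,
$$n=\sum_{j<k}p_TR^j+nR^k .$$
All terms are nonnegative, so $p_TR^k\to0$. Since $p_T>0$ on $S$, this implies $R^k\to0$.

The sampler therefore stops almost surely, and $n(x)$ is its expected number of visits to $x$ when it starts from $p_T$. It outputs $x$ with probability $n(x)\cdot p_0(x)/n(x)=p_0(x)$. Its expected number of evaluations is $\sum_xn(x)=1+\sum_x\lambda(x)g(x)$, as claimed.

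**Step 2: a general sampler.** We may assume that the claimed bound is finite. Then every decision that the optimal sampler can make has positive probability under the general one.

Let $\mathrm{KL}_x$ be the divergence from the optimal decision law at $x$ to the general one. Multiplying (A.1) by $g(x)$ gives
$$n(x)\,\mathrm{KL}_x\le g(x)\Big[D\big(\kappa^*(x),\kappa(x)\big)+\sum_{y\ne x}L(y,x)D\big(c^*(x,y),c(x,y)\big)\Big].$$
The optimal trajectory has finite expected length. The divergence between the two trajectory laws therefore equals
$$\mathrm{KL}(p_T\|p_{\rm ref})+\sum_{x\in S}n(x)\,\mathrm{KL}_x .$$
By data processing, this is at least $\mathrm{KL}(p_0\|q)$. Equations (B.1) and (F.1) complete the proof. ∎
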